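# Imaginary Play with the Optimal Number of Learner Calls, with applications in Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many actions must be requested from black-box online learners to solve a robust optimization problem. Pokutta and Xu showed that it suffices to have a weak learner for the decision and one for each of the $n$ uncertainty sets. If these have regret $\sqrt{aT}$ and $\sqrt{bT}$, their method reaches accuracy $\varepsilon$ with $\tilde O((a+b)/\varepsilon^2)$ primal calls and $\tilde O(n(a+b)/\varepsilon^2)$ dual calls.

With the same learners we need $\tilde O(b/\varepsilon^2)$ primal calls and $\tilde O(a/\varepsilon^2+n/\varepsilon)$ dual calls. Each count is optimal up to logarithmic factors, even if calls of the other kind are free. The upper bound extends to arbitrary sublinear regret. It uses no norm, no Lipschitz condition, and no concavity in the uncertainty. For general sets of preferences over the objectives, we show that the optimal worst-case counts are $\tilde\Theta(b/\varepsilon^2)$ and $\tilde\Theta(na/\varepsilon^2)$.

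## 1 Introduction

This paper studies the cost of solving robust optimization problems by letting online learners play against each other. Requesting an action from a learner can be expensive. For Follow the Perturbed Leader (FPL) [13] over a combinatorial set, each request is an integer program. We ask how many requests are necessary.

We consider

$$
\mathrm{OPT}=\inf_{\mathbf x\in\mathcal X}F(\mathbf x),\qquad F(\mathbf x)=\max_{\boldsymbol\lambda\in\Lambda}\sum_{i=1}^n\lambda_i\sup_{\mathbf u\in\mathcal U^i}f^i(\mathbf x,\mathbf u),\tag{1}
$$

where $\Lambda$ is a closed convex subset of the simplex $\Delta(n)$. For $n=1$ this is a minimax problem. For $\Lambda=\Delta(n)$ it is robust optimization with $n$ uncertain constraints.

Pokutta and Xu [16] solve (1) using only *weak* learners. These are learners whose guarantee may fail if the opponent sees their current random action. Their Theorem 4.4 gives error $(R_x+R_u)/T$ after $T$ rounds when $n=1$, where $R_x$ and $R_u$ are the two regrets. Their Theorem 5.3 extends this to (1). Every learner acts in every round, so the slowest learner determines how often all $n+1$ of them are called. We remove this coupling.

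**Contribution.** For regrets $R_x(T)=\sqrt{aT}$ and $R_u(T)=\sqrt{bT}$ with $a,b\ge1$, the results are as follows, omitting logarithms.

| | primal calls | dual calls |
|---|---|---|
| Pokutta and Xu [16] | $(a+b)/\varepsilon^2$ | $n(a+b)/\varepsilon^2$ |
| any $\Lambda$ (Theorem 4.2) | $b/\varepsilon^2$ | $na/\varepsilon^2$ |
| $\Lambda=\Delta(n)$ (Theorem 5.2) | $b/\varepsilon^2$ | $a/\varepsilon^2+n/\varepsilon$ |

*Play at two speeds.* The number of calls on each side can be made to depend on the regret of the opposite side rather than on its own.

*Sampling the constraints.* Our main result is the last row. Apart from $\tilde O(1/\varepsilon)$ passes over all constraints, each scenario given to the primal learner costs polylogarithmically many dual calls. Up to logarithms, $a/\varepsilon$ robust constraints cost no more than one.

*Lower bounds.* All three terms of the last row are necessary. The middle row cannot be improved when $\Lambda$ consists of the uniform vector (Theorem 6.1).

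## 2 Preliminaries and motivation

We write $[m]=\{1,\dots,m\}$, $z_+=\max\{z,0\}$, and $\mathbf e_i$ for a unit vector. A distribution used as the argument of a function denotes an expectation. The notation $\tilde O$ hides logarithms of $n,a,b,1/\varepsilon$ and $1/\delta$, where $\delta$ is the failure probability. All maps and selections are assumed measurable. Proofs are in Appendix A.

### 2.1 Known approaches

Solving games by no-regret learning is classical [9]. Ben-Tal et al. [3] and Ho-Nguyen and Kılınç-Karzan [12] developed this approach for robust optimization. Like [16], they update every uncertain constraint in every iteration. We know of no earlier bound below the first row of the table under weak learnability alone.

Fewer passes are known to suffice for a maximum of $n$ functions that can be evaluated directly. Shalev-Shwartz and Wexler [18] combine a mistake-bounded learner with bandit sampling. For Lipschitz convex functions on a known Euclidean domain, Asi et al. [2] use $\tilde O(n\varepsilon^{-2/3}+\varepsilon^{-2})$ first-order queries, matching a lower bound of Carmon et al. [4]. See [5] for smooth functions and the simplex. These accelerated methods rely on the geometry of the domain. Theorem 6.1 shows that their dependence on $n$ is unattainable with black-box learners.

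### 2.2 Two motivating obstacles

One might apply a method for finite maxima to the functions $\sup_{\mathbf u}f^i(\cdot,\mathbf u)$. This answers the current primal action with a worst-case scenario, which is the anticipatory play that [16] shows to be invalid. For example, let $f(x,u)=|x-u|$ on $[0,1]\times\{0,1\}$, and let the primal learner randomize between the endpoints. Against worst-case answers it loses $1$ in every round, although the value is $1/2$.

The scenarios should therefore come from the dual learners. But we cannot afford to track how well all of them are doing. A natural remedy is to recompute the weights of the constraints $1/\varepsilon$ times and restart the dual learners each time. The regret bounds then add up to $\sqrt{bT/\varepsilon}$, which calls for $T\ge b/\varepsilon^3$. Section 5 gives a restart rule whose total cost is only $\tilde O(\sqrt{bT})$.

## 3 Learners and calls

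A *signal* $\mathbf v$ consists of $\boldsymbol\lambda\in\Lambda$ and a scenario $\mathbf u^i\in\mathcal U^i$ for each $i$ with $\lambda_i>0$. Put $g(\mathbf x,\mathbf v)=\sum_i\lambda_if^i(\mathbf x,\mathbf u^i)$, so that $g(\mathbf x,\mathbf v)\le F(\mathbf x)$.

**Assumption 3.1 (Problem structure).** The set $\mathcal X$ is convex. Each $f^i$ takes values in $[0,1]$ and is convex in $\mathbf x$.

Let $q(\mathbf v_1,\dots,\mathbf v_{t-1})$ be the law of the next action of the primal learner when it is run on this fixed history. Define $p^i(\mathbf x_1,\dots,\mathbf x_{t-1})$ likewise for the $i$-th dual learner.

**Assumption 3.2 (Weak learnability).** For all $T$, all $i$, and all fixed sequences,

$$
\sum_{t\le T}g(q(\mathbf v_{<t}),\mathbf v_t)-\inf_{\mathbf x}\sum_{t\le T}g(\mathbf x,\mathbf v_t)\le R_x(T),
$$

$$
\sup_{\mathbf u}\sum_{t\le T}f^i(\mathbf x_t,\mathbf u)-\sum_{t\le T}f^i(\mathbf x_t,p^i(\mathbf x_{<t}))\le R_u(T).
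$$

Here $R_u(T)=o(T)$, and $R_u(T)/\sqrt T$ is nondecreasing.

Fixed sequences are non-anticipatory. Hence a weak learner in the sense of [16], with regret $R(T,\delta)$, satisfies the corresponding inequality with $R(T,1/T)+1$. Monotonicity can be arranged by passing to $\max_{\ell\le T}R_u(\ell)\sqrt{T/\ell}$, which remains $o(T)$. Since the inequalities hold for every sequence, they also hold along adaptively generated ones (compare [7, Lemma 4.1]).

**Definition 3.3.** A *call* gives a history to a learner and receives a fresh sample of its next action. A *black-box algorithm* obtains decisions and scenarios only through calls. It may form convex combinations of known decisions, form signals from known scenarios, and evaluate the $f^i$ on known points.

We count calls, not evaluations of the $f^i$ or lengths of histories. For FPL with bilinear objectives, a history is a vector sum and a call is one linear optimization. For a learner that must replay its history to produce an action, our bounds do not imply a saving in running time.

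## 4 Warmup: Imaginary play at two speeds

Fix powers of two $N_x$ and $N_u$, and put

$$K=\min\{N_x,N_u\},\qquad m_x=N_x/K,\qquad m_u=N_u/K.$$

There are $K$ rounds. Each produces $m_x$ decisions and $m_u$ signals. At the start of round $k$, the dual side fixes a *rule* $\pi_k$, which maps a list of this round's decisions to a law on signals. One player then draws a batch. The other is queried once, at a random position in that batch.

> **Algorithm 1: Round $k$ with rule $\pi_k$**
>
> 1. If $m_u=1$, draw $\mathbf x_{k,1},\dots,\mathbf x_{k,m_x}$ independently from $q(\text{earlier signals})$. Draw $j\in[m_x]$ uniformly and $\mathbf v_{k,1}\sim\pi_k(\mathbf x_{k,<j})$. Set $(\mathbf x_k^\circ,\mathbf v_k^\circ)=(\mathbf x_{k,j},\mathbf v_{k,1})$.
> 2. Otherwise, draw $\mathbf v_{k,1},\dots,\mathbf v_{k,m_u}$ independently from $\pi_k(\emptyset)$. Draw $j\in[m_u]$ uniformly and $\mathbf x_{k,1}\sim q(\text{earlier signals},\mathbf v_{k,<j})$. Set $(\mathbf x_k^\circ,\mathbf v_k^\circ)=(\mathbf x_{k,1},\mathbf v_{k,j})$.
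> 3. Record $P_k=g(\mathbf x_k^\circ,\mathbf v_k^\circ)$.

The output $\bar{\mathbf x}$ is always the average of all $N_x$ decisions. Let $q_{k,j}$ be $q$ applied to all signals preceding $\mathbf v_{k,j}$, and let $\pi_{k,j}=\pi_k(\mathbf x_{k,<j})$. Let $\mathbb E_k$ denote expectation given everything before round $k$.

**Lemma 4.1.** *For every bounded function $\phi$,*

$$
\mathbb E_k\,\phi(\mathbf x_k^\circ,\mathbf v_k^\circ)=\mathbb E_k\frac1{m_u}\sum_j\phi(q_{k,j},\mathbf v_{k,j})=\mathbb E_k\frac1{m_x}\sum_j\phi(\mathbf x_{k,j},\pi_{k,j}).\tag{2}
$$

*Moreover, with probability at least $1-\delta$,*

$$
\frac1K\sum_kP_k\le\mathrm{OPT}+\frac{R_x(N_u)}{N_u}+\sqrt{\frac{2\ln(1/\delta)}K}.\tag{3}
$$

For general $\Lambda$, choose $\boldsymbol\lambda_k\in\Lambda$ by Follow the Regularized Leader with entropy. Its gain vector in round $k$ has entries $P_k^i=f^i(\mathbf x_k^\circ,\mathbf u_k^{i,\circ})$, where $\mathbf u_k^{i,\circ}$ is the $i$-th scenario of $\mathbf v_k^\circ$. The rule $\pi_k$ calls every dual learner on the decisions of earlier rounds followed by the given list. It returns $\boldsymbol\lambda_k$ together with the $n$ answers.

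**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, this procedure makes $N_x$ primal and $nN_u$ dual calls. With probability at least $1-\delta$,*

$$
F(\bar{\mathbf x})-\mathrm{OPT}\le\frac{R_x(N_u)}{N_u}+\frac{R_u(N_x)}{N_x}+5\sqrt{\frac{\ln((n+1)/\delta)}K}.
$$

For $n=1$ and $N_x=N_u$, this is the bound of [16, Theorem 4.4], with the deviation term written separately. The middle row of the table follows by choosing the two horizons independently.

## 5 Multiple Objectives: Sampling the robust constraints

Now let $\Lambda=\Delta(n)$. Fix a power of two $S$ with $S^2\le K$, and set

$$
B=K/S,\qquad H=1+\log_2K,\qquad \gamma=\frac{R_u(N_x)}{N_x}+\frac1S,\qquad D=512H^{5/2}\gamma K.
$$

In particular $D\ge512H^{5/2}B$. *Time $t$* is the moment after round $t$. At multiples of $B$ we make a *sweep* over all constraints.

### Leaders

Define the excess payoff of a scenario, and its supremum, by

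$$
E^i(s,t;\mathbf u)=\sum_{k=s+1}^t\Big(\frac1{m_x}\sum_jf^i(\mathbf x_{k,j},\mathbf u)-P_k\Big),\qquad G^i(s,t)=\sup_{\mathbf u}E^i(s,t;\mathbf u).
$$

A *leader* is a scenario $\hat{\mathbf u}^i_{s,t}$ such that

$$\hat G^i(s,t):=E^i(s,t;\hat{\mathbf u}^i_{s,t})\ge G^i(s,t)-1.$$

Online-to-batch conversion [6] provides leaders without any additional oracle.

**Lemma 5.1.** *At any time from $t$ on, a leader for $(i,s,t)$ can be found with probability at least $1-2^{-r}$ using $r$ calls to learner $i$.*

Leaders are computed on demand and stored, so each triple has a single leader.

### Specialists and restarts

Each constraint $i$ has a weight $w_i$, initially $1$. It divides time into its own *stages*, which begin at multiples of $B$. When describing one constraint, we drop the index $i$ and **count time from the start of its current stage**.

For each scale $h\in\{0,\dots,H-1\}$, divide the stage into blocks of $2^h$ rounds. Put

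$$
s_h(t)=2^h\lfloor t/2^h\rfloor,\qquad y_h(t)=\hat G(s_h(t),t),\qquad
\theta_h=\begin{cases}-D,&h=H-1,\\0,&h<H-1.\end{cases}
$$

At the top scale $h=H-1$ the stage is a single block. A *specialist* is a triple $(i,h,\theta)$ with $\theta$ real. It is *active* at time $t$ if $\theta_h<\theta<y_h(t)$. Let $\mu_t$ be the measure on active specialists with density $w_i$ in $\theta$.

An active specialist follows a copy of learner $i$ that was started at time

$$
\sigma_h(t,\theta)=\max\{r\le t:c_h(r)\le\theta\},
$$

where the *restart levels* are

$$
c_h(r)=\begin{cases}
-\infty,&2^h\mid r,\\
y_h(r-1),&2^h\nmid r,\ B\nmid r,\\
\displaystyle\min_{r-B\le r'\le r}E\big(s_h(r),r';\hat{\mathbf u}_{s_h(r),r}\big)-1,&2^h\nmid r,\ B\mid r.
\end{cases}
$$

In the third case $2^h>B$, so $s_h(r)\le r-B$. The definition of a leader then gives

$$
c_h(r)\le y_h(r')\qquad\text{for all }r'\in[r-B,r].\tag{4}
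$$

Thus one leader certifies a lower bound on the whole path since the previous sweep. Specialists below that bound keep their learners, and the others restart.

> **Algorithm 2: Imaginary play with sampled constraints**
>
> For $k=1,\dots,K$:
>
> 1. Run Algorithm 1 with the following rule. Draw $(i,h,\theta)$ from the normalized measure $\mu_{k-1}$. Call learner $i$ on the decisions of the completed rounds after the specialist's starting time, followed by the given list. Return $\mathbf e_i$ and the answer.
> 2. If $B\mid k$, do the following for each $i$, with $t$ its stage time.
>    - For every $h$, compute the leader for $(s_h(t-1),t)$ and store $c_h(t)$.
>    - If $|\hat G(0,t)|\ge D/4$, or $\hat G(s_h(t-1),t)\ge D/4$ for some $h$, or $k=K$, end the stage and multiply $w_i$ by $\exp(\hat G(0,t)/(8D))$.
>
> Return $\bar{\mathbf x}$.

The measure $\mu_t$ is never computed in full. Lemma A.3 shows how to sample a specialist and find its starting time.

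**Theorem 5.2.** *Let Assumptions 3.1 and 3.2 hold with $\Lambda=\Delta(n)$, and put $\kappa=\ln(4nK/\delta)$. Algorithm 2 can be implemented with at most $N_x$ primal calls and $C\kappa^2(N_u+nS)$ dual calls so that, with probability at least $1-\delta$,*

$$
F(\bar{\mathbf x})-\mathrm{OPT}\le\frac{R_x(N_u)}{N_u}+C\kappa^{7/2}\left(\frac{R_u(N_x)}{N_x}+\frac1S\right).
$$

*Here $C$ is an absolute constant.*

Take $S=\tilde O(1/\varepsilon)$ sufficiently large, and round $N_x=bS^2$ and $N_u=aS^2$ up to powers of two. This gives the following.

**Corollary 5.3.** *If $R_x(T)=\sqrt{aT}$ and $R_u(T)=\sqrt{bT}$ with $a,b\ge1$, then $\tilde O(b/\varepsilon^2)$ primal calls and $\tilde O(a/\varepsilon^2+n/\varepsilon)$ dual calls give an $\varepsilon$-optimal solution with probability at least $1-\delta$.*

We make three remarks.

(i) The proof balances two quantities. On a block where the excess payoff rises by $y$, the specialists of that scale together gain about $y^2/2$. Restarts can be charged to rises as well, but their cost is only linear in the size of the rise. This includes unnecessary restarts caused by a poor certificate in (4), because then the leader itself has risen. The quadratic gains pay for the restarts.

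(ii) Several ingredients are borrowed. Rejection sampling against weights that are refreshed in occasional sweeps is used in [2]. Specialists are from [10], and learners on dyadic intervals are as in [8]. Paying for base learners with a negative regret term appears in [1]. Inequality (9) below is the Rademacher–Menshov argument. Our additions are the restart rule, its certification by a single leader, and the bound on its cost.

(iii) Suppose the $f^i$ are bilinear, the $\mathcal U^i$ are given by integer programs, and $\mathcal X$ is the convex hull of such a set. With FPL as the learner, Corollary 5.3 counts the integer programs solved. No projection is needed.

## 6 Optimality

**Theorem 6.1.** *Let $0<\varepsilon\le10^{-3}$ and $1\le a,b\le e^{1/\varepsilon}$. Consider a black-box algorithm that finds an $\varepsilon$-optimal solution with probability at least $2/3$ whenever Assumptions 3.1 and 3.2 hold with $R_x(T)=\sqrt{aT}$ and $R_u(T)=\sqrt{bT}$. In the worst case it makes*

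1. *$\Omega(b/\varepsilon^2)$ primal calls, for every $\Lambda$;*
2. *$\Omega(na/\varepsilon^2)$ dual calls, for $\Lambda=\{(1/n,\dots,1/n)\}$;*
3. *$\Omega(a/\varepsilon^2+n/\varepsilon)$ dual calls, for $\Lambda=\Delta(n)$.*

*Each bound holds with unlimited calls of the other kind.*

Part 2 shows that Theorem 5.2 cannot hold for every $\Lambda$. An average can be harder than a maximum because the primal learner is then only required to accept signals that contain all $n$ scenarios. Part 1 is a sparsity argument in the spirit of [14]. The term $n/\varepsilon$ comes from hiding a chain among the constraints, as in [4].

## Appendix A: Proofs

We use four standard facts.

- A sum of $K$ martingale differences in $[-1,1]$ exceeds $\sqrt{2K\ln(1/\delta)}$ with probability at most $\delta$ [15].
- Follow the Regularized Leader with entropy on $\Lambda$, for $K$ gain vectors in $[0,1]^n$, is deterministic and has regret at most $2\sqrt{K\ln n}$ [17].
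- Hedge with $N\ge2$ experts and losses in $[0,\tau]$ has expected regret at most $2\tau\sqrt{T\ln N}$ for every $T$ [7, Theorem 2.3].
- Online gradient descent (OGD), with gradients of norm at most $1$ on a convex set of diameter at most $\sqrt2$, has regret at most $3\sqrt{T/2}$ for every $T$ [11, Theorem 3.1].

### A.1 Proofs from Section 4

*Proof of Lemma 4.1.* Suppose $m_u=1$. Conditioning on the batch, and averaging over $j$ and the signal, gives the third expression in (2). Given $j$, $\mathbf x_{k,<j}$ and $\mathbf v_{k,1}$, the decision $\mathbf x_{k,j}$ still has law $q_{k,1}$. This gives the second expression. The other case is symmetric.

Let $\alpha_k=m_u^{-1}\sum_jg(q_{k,j},\mathbf v_{k,j})$. Assumption 3.2, applied to all $N_u$ signals, gives

$$\frac1K\sum_k\alpha_k\le\mathrm{OPT}+\frac{R_x(N_u)}{N_u}.$$

By (2), the $P_k-\alpha_k$ are martingale differences in $[-1,1]$, and (3) follows. ∎

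*Proof of Theorem 4.2.* Let $V_k^i=m_x^{-1}\sum_jf^i(\mathbf x_{k,j},p^i_{k,j})$, where $p^i_{k,j}$ is $p^i$ applied to all decisions preceding $\mathbf x_{k,j}$. Convexity and Assumption 3.2 give

$$
\sup_{\mathbf u}f^i(\bar{\mathbf x},\mathbf u)\le\frac1K\sum_kV_k^i+\frac{R_u(N_x)}{N_x}.
$$

By (2), $\mathbb E_k[V_k^i-P_k^i]=0$. Put $\xi=\sqrt{2\ln((n+1)/\delta)/K}$. With probability at least $1-\delta$, we have $K^{-1}\sum_k(V_k^i-P_k^i)\le\xi$ for all $i$, and (3) holds with last term $\xi$.

Since $P_k=\sum_i\lambda_{k,i}P_k^i$, the regret bound for $\boldsymbol\lambda_k$ reads

$$\max_{\boldsymbol\lambda\in\Lambda}\sum_{k,i}\lambda_iP_k^i\le\sum_kP_k+2\sqrt{K\ln n}.$$

Combine these inequalities and use $2+2\sqrt2<5$. ∎

### A.2 Proofs from Section 5

*Proof of Lemma 5.1.* Let $\nu$ be the empirical law of the decisions in rounds $s+1,\dots,t$. Choose $T'$ with $R_u(T')/T'\le1/(2K)$. Draw $j\in[T']$ uniformly, and call learner $i$ on $j-1$ independent samples from $\nu$.

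Take expectations in Assumption 3.2 over $T'$ such samples. This shows that the answer has expected suboptimality at most $1/(2K)$ for $f^i(\nu,\cdot)$. By Markov's inequality, its suboptimality is at most $1/K$ with probability at least $1/2$. It is then a leader, because $t-s\le K$. Keep the best of $r$ independent attempts. ∎

**Idealized run.** Put $\delta'=\delta/5$ and use $r=\lceil\log_2(nK^2/\delta')\rceil$ in Lemma 5.1. Give each triple $(i,s,t)$, in absolute time, an independent random seed for this computation. In the *idealized run*, a computation that fails is replaced by a true leader.

The play through round $t$ does not depend on the seed of $(i,s,t)$. By a union bound, the actual and idealized runs agree with probability at least $1-\delta'$. We analyze the idealized run conditionally on all seeds. Then $\mu_{k-1}$ and all starting times are determined before round $k$, whichever leaders have actually been computed.

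The function $G$ is subadditive over adjacent intervals, and one round changes it by at most $1$. Hence, for $s\le t\le t'$,

$$
\hat G(s,t')-\hat G(s,t)\le G(t,t')+1,\qquad|\hat G(s,t')-\hat G(s,t)|\le2(t'-t).\tag{5}
$$

In the next two lemmas, fix a constraint and one of its stages, of length $L$.

**Lemma A.1.** *We have $|\hat G(0,t)|\le D/2$ for $t\le L$, and $y_h(t)\le D/2$ for all $h$ and $t<L$.*

*Proof.* Let $t'$ be the largest multiple of $B$ with $t'\le t$ and $t'<L$. Either $t'=0$ or the stage did not end at $t'$. So (5) gives $|\hat G(0,t)|\le D/4+2B\le D/2$.

If $s_h(t)\ge t'$, then $y_h(t)\le B$. Otherwise $s_h(t)=s_h(t'-1)$, and the test at $t'$ gives $y_h(t)\le D/4+2B$. ∎

For $k>s$, define

$$z(s,k)=\frac1{m_x}\sum_jf\big(\mathbf x_{k,j},\,p(\text{decisions after time }s\text{ that precede }\mathbf x_{k,j})\big)-P_k.$$

This is the mean excess payoff in round $k$ of a learner started at time $s$. Put $\beta=\gamma\sqrt K\ge1$. Monotonicity of $R_u(T)/\sqrt T$ gives $R_u(m_x\ell)/m_x\le\beta\sqrt\ell$ for $\ell\le K$. Therefore

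$$
\sum_{k=s+1}^tz(s,k)\ge G(s,t)-\beta\sqrt{t-s}.\tag{6}
$$

The *gain* of the stage is

$$
Z=\sum_{t=0}^{L-1}\sum_h\int_{\theta_h<\theta<y_h(t)}z(\sigma_h(t,\theta),t+1)\,d\theta.
$$

Let $Y=\hat G(0,L)$ and

$$Q=Y^2+\sum_I\hat G(I)_+^2.$$

Here $I$ ranges over all blocks below the top scale, truncated at $L$, and $\hat G(I)=\hat G(s,t)$ for $I=(s,t]$.

**Lemma A.2.** *On every realization, $Z\ge DY+Q/4-D^2/128$.*

*Proof.* **Step 1: runs.** Fix $h$ and $\theta>\theta_h$, and group the active times $t<L$ by the value of $\sigma_h(t,\theta)$.

If $c_h(r)>\theta$, then $r$ is not the start of a block. Moreover $y_h(r-1)\ge c_h(r)>\theta$, by the definition of $c_h$ or by (4). So each group is a set of consecutive times $\sigma,\dots,\sigma+\ell-1$, with starting time $\sigma$ and a common block start $s$. We call it a *run* of length $\ell$.

By (6), (5) and $\beta\sqrt\ell\ge1$, the sum of $z$ over a run is at least

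$$\hat G(s,\sigma+\ell)-\hat G(s,\sigma)-2\beta\sqrt\ell.$$

Write $\Delta_h(t)=\hat G(s_h(t),t+1)-y_h(t)$. Summing over runs and integrating over $\theta$,

$$
Z\ge\sum_{h,t}(y_h(t)-\theta_h)_+\Delta_h(t)-2\beta\Gamma,\qquad\Gamma=\sum_h\int\sum_{\text{runs}}\sqrt\ell\;d\theta.\tag{7}
$$

**Step 2: the quadratic gain.** The function $\psi_h(y)=(y-\theta_h)_+^2/2$ satisfies

$$\psi_h'(y)\Delta\ge\psi_h(y+\Delta)-\psi_h(y)-\Delta^2/2,$$

and $|\Delta_h(t)|\le2$ by (5). Telescope within each block. A block $I$ below the top scale contributes $\hat G(I)_+^2/2$. The top block contributes $DY+Y^2/2$, since $Y\ge-D$. Thus

$$
\sum_{h,t}(y_h(t)-\theta_h)_+\Delta_h(t)\ge DY+Q/2-2HK.\tag{8}
$$

**Step 3: charging runs to intervals.** If a run begins at a block start, then $\theta_h<\theta<0$. This happens only at the top scale and at time $0$. Such runs contribute at most $D\sqrt K$ to $\Gamma$.

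Consider any other run. Let $d$ be the largest power of two with $d\le\ell$. If $B\mid\sigma$, replace $d$ by $\max\{d,B\}$. Let $e$ be the least multiple of $d$ with $e\ge\sigma$, and charge the run to the dyadic interval $J=(e-d,e]$.

Then $\ell\le2|J|$, and $e$ belongs to the run. Indeed, either $d\le\ell$, or $d=B$ and $e=\sigma$. In particular $J\subseteq(0,L-1]$. Define

$$W(J)=2+2\max\{G(r,r'):e-d\le r\le r'\le e\}.$$

We claim that $0<y_h(e)-\theta\le W(J)$. The lower bound holds because $e$ is an active time. For the upper bound, recall that $c_h(\sigma)\le\theta$.

- If $B\nmid\sigma$, then $y_h(e)-\theta\le y_h(e)-y_h(\sigma-1)\le G(\sigma-1,e)+1$, and $\sigma-1\ge e-d$.
- If $B\mid\sigma$, then $\sigma-B\ge e-d$, since $e-d<\sigma$ are both multiples of $B$. With $\hat{\mathbf u}$ the leader defining $c_h(\sigma)$,
$$y_h(\sigma)-c_h(\sigma)=1+\max_{\sigma-B\le r\le\sigma}E(r,\sigma;\hat{\mathbf u})\le W(J)/2.$$
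Also $y_h(e)-y_h(\sigma)\le G(\sigma,e)+1\le W(J)/2$.

This proves the claim. For fixed $h$ and $\theta$, at most one run contains $e$. For fixed $h$, the levels $\theta$ that charge $J$ have measure at most $W(J)$. Consequently

$$\Gamma\le D\sqrt K+H\sum_J\sqrt{2|J|}\,W(J),$$

where $J$ ranges over the dyadic intervals in $(0,L-1]$.

**Step 4: summing the charges.** Let $Q_J$ be the sum of $\hat G(I)_+^2$ over dyadic $I\subseteq J$. Every subinterval of $J$ is a disjoint union of at most $2H$ such intervals. Subadditivity, $G\le\hat G+1$ and Cauchy–Schwarz give

$$
W(J)\le6H+2\sqrt{2HQ_J}.\tag{9}
$$

All these intervals are blocks below the top scale, and each lies in at most $H$ intervals $J$. Hence

$$\sum_JQ_J\le HQ,\qquad\sum_J|J|\le HK,\qquad\sum_J\sqrt{|J|}\le\frac K{1-2^{-1/2}}.$$

Another application of Cauchy–Schwarz yields

$$\Gamma\le D\sqrt K+29H^2K+4H^{5/2}\sqrt{KQ}.$$

Put $\omega=\beta H^{5/2}\sqrt K=D/512$. Then

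$$
2HK+2\beta\Gamma\le(2+1024+58)\,\omega^2+8\omega\sqrt Q\le1148\,\omega^2+\frac Q4\le\frac{D^2}{128}+\frac Q4.
$$

Together with (7) and (8), this proves the lemma. ∎

**Lemma A.3.** *Specialists can be sampled exactly from the normalized $\mu_t$, together with their starting times. With probability at least $1-2\delta'$, all $N_u$ samples together need $O(\kappa N_u)$ leader computations.*

*Proof.* **Sampling.** Propose $i$ with probability proportional to $w_i$, then $h$ uniformly, and $\theta$ uniformly in $(-D,D/2)$. Compute $y_h(t)$ and accept if the specialist is active. Repeat until a proposal is accepted.

By Lemma A.1 the accepted triple has the required law. The same lemma shows that the top scale alone gives acceptance probability at least $1/(3H)$. By Chernoff's bound, the total number of proposals is $O(H(N_u+\ln(1/\delta')))$ with probability at least $1-\delta'$.

**Finding the starting time.** Let $t_0=\max\{s_h(t),B\lfloor t/B\rfloor\}$. Start at $r=t$, and repeat the following. Put $\eta=y_h(r)-\theta>0$ and move back to $r-\lceil\eta/2\rceil$. By (5), $y_h>\theta$ at all skipped times in $[t_0,t]$. If the new time is less than $t_0$, stop. Otherwise compute $y_h$ there. If its value is at most $\theta$, then $\sigma_h(t,\theta)$ is the following time and we are done.

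Suppose the search passes $t_0$. Then $c_h(r)>\theta$ for all $r\in(t_0,t]$. We claim that $\sigma_h(t,\theta)$ is the block start or a sweep time. Indeed, suppose $r\in(s_h(t),t_0]$ is not a sweep time and $c_h(r)=y_h(r-1)\le\theta$. The next sweep time $e$ satisfies $e\le t_0$, and $c_h(e)\le\theta$ by (4). So the starting time can be read from the stored restart levels.

**Cost of the search.** Charge the computation at $r-\lceil\eta/2\rceil$ to the times $r'\in(r-\lceil\eta/2\rceil,r]$. These sets are disjoint, and on each of them $0<y_h(r')-\theta<2\eta$. Since $\lceil\eta/2\rceil\min\{1,2/\eta\}\ge1$, the number $X$ of leader computations satisfies

$$X\le\sum_{r'=t_0}^t\min\Big\{1,\frac4{|y_h(r')-\theta|}\Big\}\le B.$$

For a proposed $\theta$, the middle expression has mean at most $6B\ln D/D$. This is at most $1$, because $D\ge512HB$ and $\ln B\le H$. Conditioning on acceptance gives $\mathbb EX\le3H$. Hence $\mathbb Ee^{X/B}\le e^{6H/B}$, conditionally on all earlier samples. By Markov's inequality, all searches together use at most $6HN_u+B\ln(1/\delta')$ computations with probability at least $1-\delta'$. Finally, $B\le N_u$ and $H=O(\kappa)$. ∎

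*Proof of Theorem 5.2.* In any stage $|Y|\le D/2$ and $Y^2\le Q$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$, together with Lemma A.2, gives

$$Z\ge8D^2\big(e^{Y/(8D)}-1\big)+\frac Q8-\frac{D^2}{128}.$$

A stage that ends before round $K$ has $Q\ge D^2/16$, so the last two terms have a nonnegative sum.

Multiply by the weight held during the stage, and sum over the stages of constraint $i$. Let $w_i^{\rm fin}$ be its final weight. The first term telescopes, and the weight during the last stage is at most $e^{1/16}w_i^{\rm fin}$. Thus

$$
\sum_{\text{stages of }i}w_iZ\ge8D^2(w_i^{\rm fin}-1)-\frac{e^{1/16}D^2}{128}\,w_i^{\rm fin}\ge4D^2(w_i^{\rm fin}-2).\tag{10}
$$

Let $|\mu|$ denote total mass. Summed over $i$, the left side of (10) equals

$$\sum_{k=1}^K|\mu_{k-1}|\Big(\frac1{m_x}\sum_jg(\mathbf x_{k,j},\pi_{k,j})-P_k\Big).$$

This is bounded, and it has mean zero by (2). Therefore $\mathbb E\sum_iw_i^{\rm fin}\le2n$. With probability at least $1-\delta'$, all final weights are at most $2n/\delta'$.

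Each constraint has at most $S$ stages. On this event, subadditivity gives

$$G^i(0,K)\le\sum_{\text{stages of }i}(Y+1)\le8D\ln(2n/\delta')+S$$

for every $i$, with the left side in absolute time. By convexity,

$$F(\bar{\mathbf x})\le\frac1K\sum_kP_k+\frac1K\max_iG^i(0,K).$$

Apply (3) with $\delta'$. Since $D/K=512H^{5/2}\gamma$ and $S/K\le1/\sqrt K\le\gamma$, the error bound follows.

The sweeps need $nSH$ leaders, and the samples need $O(\kappa N_u)$ by Lemma A.3. Each leader costs $O(\kappa)$ calls, and each signal costs one further call. Stop the algorithm if it would exceed the resulting budget. There are five failure events: one for the leaders, two in Lemma A.3, one for the weights, and one in (3). Their total probability is at most $5\delta'=\delta$. ∎

### A.3 Proofs from Section 6

*Proof of Theorem 6.1.* In all instances $\mathcal X$ is a simplex and the objectives are linear in $\mathbf x$. Hedge always returns a sampled pure action. The numbers $N$ below satisfy $\ln N\le3/\varepsilon$. So for $\tau\le8\varepsilon$, Hedge over $N$ actions with losses in $[0,\tau]$ has regret at most $\sqrt{768\,\varepsilon T}\le\sqrt T$.

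**Primal calls.** Let $\tau=4\varepsilon$, and let $N$ be the largest even integer at most $b/(8\varepsilon)^2$. Take $\mathcal X=\Delta(N)$. All objectives are identical: the scenarios are the sets $A\subseteq[N]$ of size $N/2$, and $f^i(\mathbf x,A)=\tau\sum_{j\in A}x_j$.

All players use Hedge. The primal regret is at most $\sqrt T$, and the dual regret is at most $2\tau\sqrt{NT}\le\sqrt{bT}$. Here $\mathrm{OPT}=\tau/2$, whereas a point supported on at most $N/2$ vertices has value $\tau$. Each primal call reveals one vertex, so more than $N/2$ calls are needed. This proves part 1.

**Dual calls: dependence on $a$.** Let $\tau=8\varepsilon$, and let $N$ be the largest even integer at most $a/(72\varepsilon)^2$. Put $n'=n$ for part 2 and $n'=1$ for part 3. Objectives with $i>n'$ are zero.

The vertices of $\mathcal X$ are a special point $\star$ and all tuples $(A_1,\dots,A_{n'})$ of subsets of $[N]$ of size $N/2$. For $i\le n'$, let $\mathcal U^i=[N]$ and

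$$f^i((A_1,\dots,A_{n'}),j)=\tau\,\mathbf 1[j\in A_i],\qquad f^i(\star,j)=\tau/4.$$

Then $\mathrm{OPT}\le\tau/4$. Averaging over $j$ shows that a point with no weight on $\star$ has value at least $\tau/2$. The dual learners use Hedge.

Call $i$ *saturated* in a history if more than $N/2$ distinct scenarios of $\mathcal U^i$ occur in it. The *basic strategy* chooses each $A_i$ to avoid all scenarios seen so far, and switches to Hedge for $A_i$ once $i$ is saturated. Before the switch, coordinate $i$ incurs loss in at most $\min\{T,N/2+1\}\le\sqrt{NT}$ rounds. So the regret of the basic strategy against tuples is at most $3\tau\sqrt{NT}$.

The primal learner follows the basic strategy until at least $n'/4$ of the indices $i\le n'$ are saturated. On the history before the round in which this happens, the best tuple has zero loss on all unsaturated indices, so it is no worse than $\star$. That round costs at most $\tau$. Afterwards the learner runs Hedge between $\star$ and a restarted basic strategy. Its total regret is at most

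$$6\tau\sqrt{NT}+\tau+2\tau\sqrt T\le9\tau\sqrt{NT}\le\sqrt{aT}.$$

It returns $\star$ only on histories that contain at least $n'N/8$ distinct scenarios. Each of these costs a dual call. This proves part 2 and the first term of part 3.

**Dual calls: the term $n/\varepsilon$.** Let $M$ be the largest even integer below $1/(7\varepsilon)$, and take $\mathcal X=\Delta(M)$. Draw $i_1,\dots,i_M\in[n]$ independently and uniformly. Set

$$\mathcal U^i=\{0\}\cup\{j:i_j=i\},\qquad f^i(\mathbf x,j)=x_j/7,\qquad f^i(\mathbf x,0)=0.$$

Then $\mathrm{OPT}=1/(7M)$. A point supported on $[M/2]$ has error at least $1/(7M)>\varepsilon$.

Dual learner $i$ runs OGD from zero on the subprobability vectors indexed by $\mathcal U^i\setminus\{0\}$. It samples from its current vector and assigns the remaining mass to $0$. Its regret is at most $\sqrt T$. Coordinates on which all its inputs vanish stay zero and do not affect the others.

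The primal learner is in *phase $k$* when the largest scenario in its history is $k-1$; the empty history is in phase $1$. For $k\le M$, it plays the uniform vector on $[k]$ during the first $k$ rounds of the phase, and $\mathbf e_k$ afterwards. In phase $M+1$ it starts OGD on $\Delta(M)$.

Ignore the factor $1/7$ for the moment. A phase $k\le M$ of length $\ell$ costs at most $2\min\{1,\ell/k\}$, because any loss at $\mathbf e_k$ ends the phase. The phases with $k\le\sqrt T$ cost at most $2\sqrt T$ in total, and so do those with $\sqrt T<k\le M$. Losses are nonnegative, so the regret is at most $(4+3/\sqrt2)\sqrt T/7\le\sqrt T$.

Say the algorithm is at *level $k$* if the largest scenario it knows is $k-1$; it starts at level $1$. All its known decisions are then supported on $[k]$. So a dual call returns a scenario at most $k$, and only learner $i_k$ can return $k$.

When level $k$ is entered, $i_k$ is uniform given the transcript. Until learner $i_k$ is called, the answers reveal nothing about $i_k$ beyond excluding the indices already tried. Hence the level is completed in fewer than $n/4$ dual calls with conditional probability at most $1/4$. Among the first $M/2$ levels, the expected number completed this quickly is at most $M/8$.

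Success requires completing all these levels. Doing so in fewer than $nM/16$ dual calls requires more than $M/4$ quick levels. By Markov's inequality this has probability at most $1/2$. So an algorithm with that budget succeeds with probability at most $1/2$ for some fixed choice of $i_1,\dots,i_M$. The larger of the two bounds for $\Lambda=\Delta(n)$ is at least half their sum, which completes part 3. ∎
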